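# MINIMAX REGRET OF HYBRID LINEAR BANDITS UNDER ARBITRARY OFFLINE BIAS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Analyses of linear bandits with biased offline data usually assume one source whose parameter lies in a known ball or ellipsoid around the online parameter. Real logs may mix several sources, carry nonlinear errors, or differ from the target by a sparse or low-rank shift. We determine the minimax regret for every such model, up to logarithmic factors, when action sets may depend on the past. Suppose the offline data confine the parameter to an arbitrary set $\Theta$. Let $H_m(\varepsilon)$ be the metric entropy of $\Theta$ after the best subspace of dimension less than $m$ has been factored out. We prove that the minimax regret is

$$\tilde\Theta\Big(\inf_{\varepsilon>0}\Big\{T\varepsilon+\sqrt{T\max_m mH_m(\varepsilon)}\Big\}\Big),$$

with no convexity, symmetry or large-horizon assumption. It follows that offline data of any kind permit low regret exactly when they yield a confidence set for which this quantity is small. We derive explicit rates for multi-source, per-sample, coordinatewise, sparse and low-rank bias.

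## 1 INTRODUCTION

A linear bandit learner repeatedly chooses a feature vector and observes a noisy linear reward. Without prior information, its worst-case regret is of order $d\sqrt T$ (Lattimore & Szepesvári, 2020). Logs from a related environment can lower this cost even when they are biased (Cheung & Lyu, 2024; Zhang et al., 2025).

Zhou et al. (2027) study logs generated by a second linear model within distance $V$ of the true one. They bound the regret through $V$ and the offline Gram matrix. They also ask how partial coverage and vector-valued bias should enter the answer.

Those questions are instances of a more general one. A bias model and a log together leave a set of plausible parameters. Partial coverage leaves a cylinder, and per-sample errors leave a polytope. Conflicting sources leave a union of pieces, and a low-rank shift leaves a nonconvex cone. No tight theory covers all of these shapes. General upper bounds multiply a dimension by an entropy, and general lower bounds can miss the entropy factor (Russo & Van Roy, 2013; Foster et al., 2021). We therefore ask:

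*Which property of the uncertainty left by the offline data determines the online regret?*

We answer this for every set and every offline data model.

- **Complexity measure.** We introduce quotient entropy, which combines covering numbers with Kolmogorov widths, and an associated critical radius $\varepsilon_T$.
- **Algorithm.** For any parameter set, Quotient Elimination has regret $\tilde O(T\varepsilon_T)$. This can be polynomially smaller than the dimension-times-entropy bound.
- **Lower bound.** For any parameter set, every policy has regret $\tilde\Omega(T\varepsilon_T)$.
- **Arbitrary offline data.** Minimizing hybrid regret is equivalent to an offline problem: finding a confidence set with the smallest critical radius.
- **Explicit rates.** We solve that problem for fixed Gaussian designs with any number of quadratic bias constraints. We also evaluate $\varepsilon_T$ for bias sets with isotropic symmetry. In particular, the known $\sqrt{p^3rT}$ rate for rank-$r$ matrices of size $p\times p$ is optimal when action sets vary.

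Section 2 gives the model, Section 3 the algorithm and Section 4 the results. Section 5 outlines the proofs and Section 6 concludes. The appendices contain related work and complete proofs.

## 2 PROBLEM SETUP

**Notation.** $B$ is the Euclidean unit ball of $\mathbb R^d$, $P_E$ is the orthogonal projection onto $E$, and $\|y\|_A^2=y^\top Ay$. The letters $c,C$ denote positive absolute constants. We put

$$J=\lfloor\log_2d\rfloor+1,\qquad \mathsf L=\log(2T)\log^{3/2}(2d).$$

All decision rules are taken to be measurable.

**Online model.** The unknown parameter is $\theta_*\in B$. In round $t$ the environment presents a compact set $\mathcal A_t\subset B\times[-1,1]$, which may depend on everything observed earlier, as in Abbasi-Yadkori et al. (2011). The learner chooses $(a_t,o_t)\in\mathcal A_t$ and observes

$$x_t=o_t+\langle a_t,\theta_*\rangle+\eta_t,$$

where $\eta_t$ is conditionally 1-sub-Gaussian. The known offset $o_t$ amounts to one known coordinate of the parameter. It matters only in a degenerate case (Remark 1).

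**Regret.** Let $\mathrm{Reg}(\pi,\theta)$ be the supremum, over all such environments, of the expected $T$-round regret of policy $\pi$ against the best action of each round. For $\Theta\subset B$, define

$$R_T(\Theta)=\inf_\pi\sup_{\theta\in\Theta}\mathrm{Reg}(\pi,\theta).$$

**Offline data and bias.** A *hybrid model* $\mathcal M$ is any known collection of pairs $(\theta_*,\mathbb P)$, where $\mathbb P$ is the law of the offline dataset $D_0$. A hybrid policy assigns an online policy $\pi_{D_0}$ to each dataset. We let $R_T(\mathcal M,\delta)$ be the infimum of the numbers $R$ for which some hybrid policy satisfies

$$\mathbb P\big(\mathrm{Reg}(\pi_{D_0},\theta_*)\le R\big)\ge1-\delta\quad\text{for all }(\theta_*,\mathbb P)\in\mathcal M.$$

The minimax value of $\mathbb E\,\mathrm{Reg}(\pi_{D_0},\theta_*)$ lies between $\delta R_T(\mathcal M,\delta)$ and $R_T(\mathcal M,\delta)+4\delta T$.

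**Quotient entropy.** For a subspace $E$, let $N(\Theta,E,\varepsilon)$ be the least size of a set $Z$ with $\Theta\subset Z+E+\varepsilon B$. For integers $m\ge1$, define

$$H_m(\varepsilon)=\min_{\dim E<m}\log N(\Theta,E,\varepsilon),\qquad \Gamma(\varepsilon)=\max_{m\ge1}mH_m(\varepsilon).$$

Thus $H_1$ is the usual metric entropy. Also, $H_m(\varepsilon)=0$ exactly when $\Theta$ lies within $\varepsilon$ of an affine subspace of dimension less than $m$. The *critical radius* is

$$\varepsilon_T(\Theta)=\inf\{\varepsilon>0:\Gamma(\varepsilon)\le T\varepsilon^2\},$$

with $\varepsilon_T(\emptyset)=0$. Since $\Gamma$ is nonincreasing, $T\varepsilon_T$ is within a factor 2 of $\inf_\varepsilon\{T\varepsilon+\sqrt{T\Gamma(\varepsilon)}\}$.

## 3 QUOTIENT ELIMINATION ALGORITHM

Fix $\varepsilon$ with $\Gamma(\varepsilon)\le T\varepsilon^2$. For $0\le j<J$, take a subspace and a list $Z_j$ attaining $H_{2^j}(\varepsilon)$. Let $E_j$ be the sum of the first $j+1$ of these subspaces, and let $E_J=\mathbb R^d$. Then

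$$\{0\}=E_0\subset\dots\subset E_J,\quad \dim E_j<2^{j+1},\quad \Theta\subset Z_j+E_j+\varepsilon B,\quad \log|Z_j|\le2^{-j}T\varepsilon^2.\tag{1}$$

We may assume $Z_j\subset B$, by projecting its points onto $E_j^\perp$ and then onto $B$.

Put $n_j=J2^{j+1}$ and $\Lambda_j=P_{E_j^\perp}/n_j$. A *design* is a distribution $\nu$ on actions. Given a design with $\Sigma=\mathbb E_\nu[aa^\top]$, define

$$W_j=\Sigma+\Lambda_j,\qquad \phi_j(a)=\Lambda_jW_j^+a,\qquad M_j=\Lambda_jW_j^+\Sigma,$$

where $^+$ is the pseudoinverse. Since $\phi_J=0$, each action splits as $a=\sum_{j<J}a^{(j)}$, with

$$a^{(0)}=a-\phi_1(a),\qquad a^{(j)}=\phi_j(a)-\phi_{j+1}(a)\quad(j\ge1).$$

**Lemma 1.** *Every compact action set has a design such that, for every action $a$ in the set, every $j<J$ and every $y\in\mathbb R^d$:*

1. $\|\phi_j(a)\|^2\le2$;
2. $\mathbb E_\nu[\phi_j(a)a^\top]=M_j$ *and* $\mathbb E_\nu[\phi_j(a)\phi_j(a)^\top]\preceq M_j\preceq\Lambda_j$;
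3. $\langle a^{(j)},y\rangle^2\le20n_j\|y\|_{M_j}^2$.

---

**Algorithm 1** Quotient Elimination

**Require:** $\varepsilon$ and the subspaces and lists in (1).

1. If $|Z_0|=1$, always act greedily for its element.
2. Otherwise set $L=\max\{0,\lceil\log_2(J^{-3/2}/\varepsilon)\rceil\}$ and $p_\ell=2^\ell/(2^{L+1}-1)$ for $0\le\ell\le L$. Set $w_{\ell j}(z)=1$ for all $\ell,j$ and $z\in Z_j$.
3. **For** $t=1,\dots,T$:
   - Let $\hat\theta_{\ell j}$ be the $w_{\ell j}$-weighted mean of $Z_j$, and let $\mathcal A_{t,0}=\mathcal A_t$.
   - **For** $\ell=0,\dots,L$, take the design $\nu_\ell$ of Lemma 1 on $\mathcal A_{t,\ell}$. Using its splitting, set
   $$\hat f_\ell(a,o)=o+\sum_{j<J}\langle a^{(j)},\hat\theta_{\ell j}\rangle.$$
   Let $\mathcal A_{t,\ell+1}$ consist of the actions of $\mathcal A_{t,\ell}$ whose value of $\hat f_\ell$ is within $2^{-\ell}$ of its maximum on $\mathcal A_{t,\ell}$.
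   - Draw $\ell\sim p$, play $(a_t,o_t)\sim\nu_\ell$, and observe $x_t$.
   - For this $\ell$, every $j$ and every $z\in Z_j$, put $s(z)=\langle z-\hat\theta_{\ell j},\phi_j(a_t)\rangle$ and update
   $$w_{\ell j}(z)\leftarrow w_{\ell j}(z)\exp\Big(\tfrac1{40}s(z)\big(x_t-o_t-\langle a_t,\hat\theta_{\ell j}\rangle\big)-\tfrac1{320}s(z)^2\Big).$$

---

**Why actions are split.** The piece $a^{(j)}$ is orthogonal to $E_j$, so the short list $Z_j$ suffices to predict its reward. By Lemma 1(3), exploring this piece costs as much as exploring about $2^j$ dimensions. Each entropy is therefore multiplied only by its own dimension.

**Why information is discarded.** Least squares would measure error in the norm of $\Sigma$. An approximation error $\varepsilon$ could then grow by the square root of the dimension, as in misspecified linear bandits (Lattimore et al., 2020). Using $\phi_j(a)$ replaces $\Sigma$ by the smaller matrix $M_j\preceq\Lambda_j$. In that norm the squared approximation error is at most $\varepsilon^2/n_j$, which cancels the factor $n_j$.

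## 4 REGRET ANALYSIS

**Theorem 1.** *Let $\Theta\subset B$ be arbitrary and let $\varepsilon>\varepsilon_T(\Theta)$. Algorithm 1 has regret at most $C\mathsf L\,T\varepsilon$ for every $\theta_*\in\Theta$.*

**Intuition of the upper bound.** Each description $\Theta\subset Z+E+\varepsilon B$ has three parts: directions $E$ that the log leaves undetermined, competing explanations $Z$, and residual bias $\varepsilon$. The algorithm uses one description at every dyadic dimension.

This can be much better than using any single description. Let $\Theta$ be the product of a $\sqrt d$-dimensional ball and the coordinate vectors of the remaining dimensions, scaled by $1/2$. Its dimension is $d$ and its entropy is about $\sqrt d$, so their product gives regret $d^{3/4}\sqrt T$. Factoring out the ball leaves entropy $\log d$. Hence $\Gamma=\tilde O(d)$, and Theorem 1 gives $\tilde O(\sqrt{dT})$.

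**Theorem 2.** *For every nonempty $\Theta\subset B$ and every $T\ge1$,*

$$R_T(\Theta)\ge c\,T\varepsilon_T(\Theta)/\mathsf L.$$

*The bound holds with independent standard Gaussian noise, and with action sets chosen by a known deterministic function of past actions and rewards.*

**Intuition of the lower bound.** Large quotient entropy means that $\Theta$ contains many rich clusters extending in different directions. A learner might first identify the correct cluster and then explore it alone. The environment prevents this by offering only actions whose posterior mean reward is the same in every cluster.

*Remark 1.* Theorem 1 covers fixed action sets, while Theorem 2 uses changing ones. Offsets appear only in the case $m=1$ of Lemma 2. Without offsets, Theorem 2 holds after subtracting $\sqrt T$.

**Results for arbitrary offline data.** A confidence set is a rule $\hat\Theta(D_0)\subset B$ with $\mathbb P(\theta_*\in\hat\Theta(D_0))\ge1-\delta$ throughout $\mathcal M$. Let $\varepsilon_T(\mathcal M,\delta)$ be the infimum of $\sup_{D_0}\varepsilon_T(\hat\Theta(D_0))$ over these rules.

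**Theorem 3.** *For every hybrid model and every $\delta\in[0,1)$,*

$$c\,T\varepsilon_T(\mathcal M,\delta)/\mathsf L\le R_T(\mathcal M,\delta)\le C\mathsf L\,T\varepsilon_T(\mathcal M,\delta).$$

So any log, however collected or biased, can be replaced by one confidence set at a logarithmic cost in regret.

**Results for structured shifts.** Suppose the log is long enough to reveal its own parameter $\theta^{\rm off}$, and the shift is known to lie in a set $\mathcal B$.

**Corollary 1.** *Let $\Theta=\theta^{\rm off}+\mathcal B\subset B$. Suppose $\mathcal B$ is invariant under a compact orthogonal group whose uniformly random element $g$ satisfies $\mathbb E[gyy^\top g^\top]=\|y\|^2I/d$ for all $y$. Then*

$$R_T(\Theta)=\tilde\Theta\Big(\inf_\varepsilon\big\{T\varepsilon+\sqrt{dT\,H_1(\varepsilon)}\big\}\Big).$$

Standard covering estimates (Schütt, 1984; Candès & Plan, 2011) give the following rates, up to logarithms. Every shift has Euclidean norm at most $V$.

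| Shift | $H_1(\varepsilon)$ for $\varepsilon\le cV$ | Minimax regret |
|---|---|---|
| unrestricted | $d$ | $\min\{VT,d\sqrt T\}$ |
| $s$-sparse | $s$ | $\min\{VT,\sqrt{sdT}\}$ |
| confined to one of $d/s$ disjoint groups of size $s$ | $s$ | $\min\{VT,\sqrt{sdT}\}$ |
| $p\times p$ matrix of rank at most $r$ | $pr$ | $\min\{VT,\sqrt{p^3rT}\}$ |
| $\ell_1$ norm at most $V$ | $\min\{d,V^2/\varepsilon^2\}$ | $\min\{VT,V^{1/2}d^{1/4}T^{3/4},d\sqrt T\}$ |

**Results for finite logs with many bias constraints.** Let the offline rewards be $Y\sim\mathcal N(X\omega,I)$ and let $\theta_*=\Pi\omega$, for known matrices $X$ and $\Pi$. The vector $\omega$ collects the parameter and all bias terms. It ranges over a bounded set

$$\mathcal K=\{\omega:\omega^\top\Omega_i\omega\le1,\ i\le q\},\qquad\Omega_i\succeq0,\qquad\Pi\mathcal K\subset B.$$

This covers several sources with separate designs and bias bounds. It also covers coordinatewise bounds, and a separate nonlinear error $|\zeta_s|\le V_s$ on each sample.

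Let $C(Q)$ be the posterior covariance of $\theta_*$ under the prior $\omega\sim\mathcal N(0,Q)$. Let $\tau_k(\cdot)$ be the sum of all but the $k$ largest eigenvalues. Define $\sigma_k$ by the concave maximization

$$\sigma_k^2=\max\{\tau_k(C(Q)):Q\succeq0,\ \operatorname{tr}(\Omega_iQ)\le1\text{ for all }i\}.$$

**Corollary 2.** *For $0<\delta\le1/4$, up to factors polylogarithmic in $d,T,q$ and $1/\delta$,*

$$R_T(\mathcal M,\delta)\asymp\min_{0\le k\le d}\{k\sqrt T+T\sigma_k\}.$$

*For one source with $\theta_*,\theta^{\rm off}\in B$, $\|\theta_*-\theta^{\rm off}\|\le V$ and Gram eigenvalues $\lambda_1\le\dots\le\lambda_d$, the right side has order*

$$\min\Big\{T,\ d\sqrt T,\ \min_{k<d}\Big[k\sqrt T+VT+T\Big(\sum_{i>k}\lambda_i^{-1}\Big)^{1/2}\Big]\Big\}.\tag{2}$$

**Comparison with Zhou et al. (2027).** For Gram matrix $\lambda I$ with $\lambda\ge T$, their hybrid term has order $\sqrt d\,T(V+\sqrt{d/\lambda})$. The corresponding term in (2) is smaller by $\sqrt d$. Formula (2) also shows that a large top eigenvalue never has to amplify the bias.

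The earlier version of their paper states a lower bound of order $dT/\sqrt\lambda$ in this regime when $V=0$. That cannot hold for unit-norm actions and large $d$, because greedy play has regret at most $2T\sqrt{d/\lambda}$.

Linearity of the bias is also a real restriction. Suppose only coordinate vectors are logged, with per-sample errors at most $V\le d^{-1/2}$. These errors can cancel a parameter with independent coordinates of variance $V^2$, so $\sigma_k^2\ge(d-k)V^2$. The bias term then becomes $\sqrt d\,VT$.

**Comparison with Chandak et al. (2026) and Han et al. (2026).** Chandak et al. treat unbiased logs. They obtain $k\sqrt T$ when $k$ directions are uncovered, with matching bounds on the ball in two coverage regimes. Formula (2) recovers that rate, although their upper bounds also adapt to a given fixed action set. Han et al. use a directional bias certificate and leave refined non-diagonal lower bounds open. Corollary 2 needs no alignment between the design and the bias constraints.

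**Comparison with structured bandits.** The sparse rate is known (Abbasi-Yadkori et al., 2012; Lattimore & Szepesvári, 2020). For low-rank parameters, Jun et al. (2019) and Lu et al. (2021) obtain upper bounds of order $\sqrt{p^3rT}$. Faster rates are possible on particular fixed action sets (Lattimore & Hao, 2021). To our knowledge, the matching lower bound for changing action sets is new, as is the characterization for arbitrary $\Theta$.

## 5 PROOF SKETCHES

### 5.1 PROOF SKETCH OF THEOREM 1

Step 1: Estimation. The total weight of each list is a supermartingale. This bounds the cumulative squared $M_j$-error in layer $\ell$ by a multiple of $\log|Z_j|/p_\ell+T\varepsilon^2/n_j$.

Step 2: Prediction. Lemma 1 converts these bounds into a uniform prediction bound on each layer.

Step 3: Regret. Layer $\ell$ has gaps of order $2^{-\ell}$ and is played with probability proportional to $2^\ell$. All layers therefore have the same exploration cost.

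### 5.2 PROOF SKETCH OF THEOREM 2

Step 1: Localization. We find one scale at which quotient entropy is carried by bounded pieces of $\Theta$.

Step 2: Clusters. We extract clusters that spread through mutually orthogonal subspaces. Any subspace of small dimension is far from nearly all points of most clusters.

Step 3: Environment. We remove each cluster's posterior mean and all directions of large posterior variance from the action set. The learner gains information slowly, and learns almost nothing about which cluster is correct.

## 6 CONCLUSION

Quotient entropy determines the minimax regret of linear bandits under any prior restriction on the parameter. Through confidence sets, it also determines the value of any offline dataset.

**Future work.**

- **Fixed action sets.** A matching characterization for arbitrary $\Theta$ and a single fixed action set remains open.
- **Computation.** Algorithm 1 enumerates covers and can take exponential time.
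- **Logarithms.** We do not know which factors in $\mathsf L$ are necessary.

## A RELATED WORK

**Hybrid bandits.** Cheung & Lyu (2024) study multi-armed bandits with known bias bounds. Vijayan et al. (2025) use regularized optimal designs with unbiased linear data. Zhang et al. (2025) treat a Euclidean bias bound in pricing and in linear bandits.

**General complexity measures.** Eluder-dimension bounds (Russo & Van Roy, 2013) and regression reductions (Foster et al., 2020) multiply an exploration cost by an estimation cost. The decision-estimation coefficient (Foster et al., 2021) and interactive Fano methods (Chen et al., 2024) apply far beyond linear rewards, but their upper and lower bounds need not match. We close the gap for linear rewards with arbitrary Euclidean action sets.

**Techniques we borrow.** The algorithm uses layered elimination (Auer, 2002), inverse-gap probabilities (Abe & Long, 1999) and second-order exponential weights (Wintenberger, 2017). Its designs are regularized Kiefer–Wolfowitz (1960) designs, related to those of Camilleri et al. (2021). The matrix $M_j$ is the parallel sum of Anderson & Duffin (1969).

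Our localization step adapts the comparison of local and global entropy in Yang & Barron (1999). Blocking inference by matching predicted means appears in Harrison et al. (2012), and related devices appear in adaptive regression lower bounds (Lattimore, 2023; Khamaru et al., 2025). Corollary 2 uses the Gaussian-prior duality of Juditsky & Nemirovski (2018).

## B IMPORTANT LEMMAS

**Lemma 2.** *If $H_m(\varepsilon)>0$, then $R_T(\Theta)\ge\frac18\min\{T\varepsilon,\sqrt{mT}\}$.*

**Lemma 3.** *Let $0<\varepsilon<1$ and $H=H_m(\varepsilon)>0$. Put*

$$K=\lceil\log_2(1/\varepsilon)\rceil,\qquad h=\frac H{2KJ},\qquad\alpha=\frac1{8\sqrt J}.$$

*There are a subspace $U$, a scale $r\ge\varepsilon$, points $z_i\in U$, finite sets $S_i\subset U\cap B$ and integers $d_i$, for $i=1,\dots,k$, with the following properties.*

1. *$z_i+rS_i\subset P_U\Theta$.*
2. *$d_i\ge Jh/3$, and $M:=\sum_id_i\ge m/K$.*
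3. *Say that a subspace $F$ captures $i$ if at least an $e^{-h}$ fraction of $S_i$ lies within $\alpha/2$ of $F$. For every $F$, the captured indices satisfy $\sum d_i\le512J\dim F$.*

### B.1 PROOF OF LEMMA 1

Fix $1\le j\le J$, and write $m=2^{j+1}$ and $P=P_{E_j^\perp}$. Work in the span of $E_j^\perp$ and the action vectors. Choose a design with second moment $\Sigma'$ maximizing $\log\det W'$, where $W'=\Sigma'+P/m$. First-order optimality gives

$$a^\top W'^{-1}a\le\operatorname{tr}(W'^{-1}\Sigma')$$

for every action.

Compute this trace as $\sum_iv_i^\top\Sigma'v_i$ in a $W'$-orthonormal basis whose first vectors span $E_j^\perp$. The compression of $W'$ to $E_j^\perp$ is at least $I/m$. Hence these first vectors satisfy $\sum v_iv_i^\top\preceq mP$ and contribute at most $m\operatorname{tr}\Sigma'\le m$. There are at most $m$ other vectors, each contributing at most 1. Thus $aa^\top\preceq2mW'$.

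Let $\nu$ be the average of these $J$ designs. Then $aa^\top\preceq2n_jW_j$ for $1\le j\le J$. This also holds for $j=0$, since $n_0\Lambda_0=I$. With $\xi_j=W_j^+a$, we obtain

$$a=\Sigma\xi_j+\phi_j(a),\qquad\|\xi_j\|_\Sigma^2+n_j\|\phi_j(a)\|^2=a^\top W_j^+a\le2n_j.\tag{3}$$

This proves part 1.

Drop the index $j$ on matrices. We have $M=\Lambda-\Lambda W^+\Lambda$, so $M$ is symmetric and $M\preceq\Lambda$. Moreover,

$$M=MW^+(\Lambda+\Sigma)=\Lambda W^+\Sigma W^+\Lambda+\Sigma W^+\Lambda W^+\Sigma.\tag{4}$$

The first summand is $\mathbb E_\nu[\phi_j\phi_j^\top]$ and the second is positive semidefinite. The identity $\mathbb E_\nu[\phi_ja^\top]=M$ holds by definition. This proves part 2.

For part 3, note that $a^{(j)}\in E_j^\perp$ and $\|a^{(j)}\|^2\le8$. By (3), also $a^{(j)}=\Sigma\xi$ with $\|\xi\|_\Sigma^2\le12n_j$. Here $\xi=\xi_{j+1}-\xi_j$, or $\xi=\xi_1$ when $j=0$.

Put $y_1=W^+\Lambda y$ and $y_2=W^+\Sigma y$. Then $y-y_1-y_2\in\ker W\subset\ker\Sigma$, so

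$$|\langle a^{(j)},y\rangle|\le\sqrt{12n_j}\,\|y_1\|_\Sigma+\sqrt{8n_j}\,\|y_2\|_\Lambda.$$

By (4), $\|y_1\|_\Sigma^2+\|y_2\|_\Lambda^2=\|y\|_M^2$. Cauchy–Schwarz completes the proof. ∎

### B.2 PROOF OF LEMMA 2

Let $\Delta=\frac12\min\{\varepsilon,\sqrt{m/T}\}$.

Suppose $m\ge2$. Choose $\theta_1,\dots,\theta_m\in\Theta$ spanning a parallelepiped of at least half the supremal volume. For every subspace of dimension less than $m$, some point of $\Theta$ is farther than $\varepsilon$ from it. Hence the volume is positive, and each $\theta_i$ is at distance at least $\varepsilon/2$ from the span of the others. There are therefore $a_i\in B$ with $\langle a_i,\theta_j\rangle=\Delta\mathbf 1\{i=j\}$.

Suppose $m=1$. Choose $\theta_1,\theta_2\in\Theta$ more than $\varepsilon$ apart, and put $a=\Delta(\theta_1-\theta_2)/\|\theta_1-\theta_2\|^2$. The actions $(a,-\langle a,\theta_2\rangle)$ and $(-a,\langle a,\theta_1\rangle)$ have the same pattern of means.

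Both cases give a Gaussian bandit with $m'=\max\{m,2\}$ arms. Let $T_i$ count the pulls of arm $i$, and let $\mathbb E_0$ refer to all means being zero. Pinsker's inequality gives

$$\mathbb E_iT_i\le\mathbb E_0T_i+T\sqrt{\Delta^2\mathbb E_0T_i/4}.$$

The average over $i$ is at most $T/m'+T\sqrt{T\Delta^2/(4m')}\le3T/4$. Some instance thus has regret at least $T\Delta/4$. ∎

### B.3 PROOF OF LEMMA 3

**Choosing the scale.** Let $n=\lfloor(m-1)/K\rfloor$ and $g_l=H_{ln+1}(2^{-l})$. Then $g_0=0$ and $g_K\ge H$, so $g_{l+1}-g_l\ge H/K$ for some $l<K$. Put $r=2^{-l}\ge\varepsilon$.

Take $F_0$ and $Z$ attaining $g_l$, and let $U=F_0^\perp$. We may assume $Z\subset U$. Define the bounded pieces

$$\Theta_z=\big((P_U\Theta-z)/r\big)\cap B,\qquad z\in Z.$$

For every subspace $E\subset U$ with $\dim E\le n$, some piece satisfies

$$N(\Theta_z,E,1/2)\ge e^{H/K}=e^{2Jh}.\tag{5}$$

Otherwise, fewer than $e^{g_l+H/K}$ translates of $F_0+E+(r/2)B$ would cover $\Theta$. This would contradict the definition of $g_{l+1}$.

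**Extracting one cluster.** Given such an $E$, take a piece satisfying (5) and let $G^0=U\cap E^\perp$. Choose a maximal subset of the piece whose projections onto $G^0$ are more than $1/2$ apart. It has at least $e^{2Jh}$ points.

Start with this set $S$ and with $G=G^0$. While $G\ne\{0\}$, look for a subspace $G'\subset G$ such that $\dim G'\le\frac12\dim G$ and

$$\|(P_G-P_{G'})u\|\le\alpha\quad\text{for at least an }e^{-h}\text{ fraction of }u\in S.\tag{6}$$

If one exists, keep only those points and replace $G$ by $G'$. Otherwise stop.

There are at most $J$ replacements, so finally $|S|\ge e^{Jh}$. The discarded components of a retained point are mutually orthogonal, which gives $\|(P_{G^0}-P_G)u\|\le\sqrt J\alpha=1/8$. The points $P_Gu$ are therefore more than $1/4$ apart in the unit ball of $G$.

A volume bound gives $|S|\le9^{\dim G}$, so $\dim G\ge Jh/3>0$. In particular, the process stopped because no admissible $G'$ satisfies (6).

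**Collecting clusters.** Apply the extraction with $E=\{0\}$, then with $E=G_1$, then with $E=G_1\oplus G_2$, and so on. Stop when the total dimension exceeds $n$. This produces triples $(z_i,S_i,G_i)$ with mutually orthogonal $G_i$. Put $d_i=\dim G_i$. Since $M\ge n+1\ge m/K$, properties 1 and 2 hold.

**Property 3.** Suppose $\operatorname{tr}(P_FP_{G_i})\le\alpha^2d_i/8$. Let $G'$ be the span of the eigenvectors of $P_{G_i}P_FP_{G_i}$ with eigenvalue above $\alpha^2/4$. Then

$$\dim G'\le d_i/2,\qquad\|(P_{G_i}-P_{G'})P_F\|\le\alpha/2.$$

Every $u\in B$ within $\alpha/2$ of $F$ thus has $\|(P_{G_i}-P_{G'})u\|\le\alpha$. Because (6) fails, $F$ does not capture $i$.

Each captured index therefore has $d_i<512J\operatorname{tr}(P_FP_{G_i})$. By orthogonality, these traces sum to at most $\dim F$. ∎

## C PROOF OF THEOREM 1

If $|Z_0|=1$, greedy play has regret at most $2T\varepsilon$. Otherwise $T\varepsilon^2\ge\log2$, so $L+1\le C\log(2T)$. We may assume $J^{3/2}\varepsilon<1$, since regret never exceeds $4T$.

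### C.1 ESTIMATION ERROR

Fix $\ell$ and $j$. Write $\kappa=1/40$ and $\hat\theta=\hat\theta_{\ell j}$. Condition on the past, on layer $\ell$ being drawn, and on $a_t$.

Put $b=\langle a_t,\theta_*-\hat\theta\rangle$. Then $|b|\le2$ and $|s(z)|\le2\sqrt2$. The expected multiplier of the weight of $z$ is

$$\mathbb E\,e^{\kappa s(b+\eta_t)-5\kappa^2s^2}\le e^{\kappa sb-(\kappa sb)^2}\le1+\kappa sb,$$

where we used $e^{u-u^2}\le1+u$ for $|u|\le1/2$. The weighted mean of $s(z)$ is zero, so the total weight is a supermartingale. Jensen's inequality shows that the expected logarithm of any final weight is at most $\log|Z_j|$.

By (1), some $z_*\in Z_j$ has $\|P_{E_j^\perp}(z_*-\theta_*)\|\le\varepsilon$. Write $y=\theta_*-\hat\theta$ and $v=z_*-\theta_*$. Let $M_j$ refer to the design of layer $\ell$ in the current round. Lemma 1(2) gives $\|v\|_{M_j}^2\le\varepsilon^2/n_j$.

Given the past and $\mathcal A_t$, the same part of the lemma shows that the expected increment of $\log w_{\ell j}(z_*)$ is at least

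$$p_\ell\kappa\Big((y+v)^\top M_jy-\tfrac18\|y+v\|_{M_j}^2\Big)\ge p_\ell\kappa\Big(\tfrac14\|y\|_{M_j}^2-\tfrac34\|v\|_{M_j}^2\Big).$$

Summing over rounds gives

$$\mathbb E\sum_t\|\theta_*-\hat\theta_{\ell j}\|_{M_j}^2\le\frac{160\log|Z_j|}{p_\ell}+\frac{3T\varepsilon^2}{n_j}.$$

Let $f(a,o)=o+\langle a,\theta_*\rangle$ and $e_{t\ell}=\max_{\mathcal A_{t,\ell}}|\hat f_\ell-f|$. Lemma 1(3) and Cauchy–Schwarz give

$$e_{t\ell}^2\le20J\sum_{j<J}n_j\|\theta_*-\hat\theta_{\ell j}\|_{M_j}^2.$$

Since $n_j\log|Z_j|\le2JT\varepsilon^2$, we conclude that

$$\mathbb E\sum_te_{t\ell}^2\le CJ^3T\varepsilon^2/p_\ell.\tag{7}$$

### C.2 REGRET

Fix a round and let $f_\ell^*=\max_{\mathcal A_{t,\ell}}f$. If $2e_{t\ell}\le2^{-\ell}$, a maximizer of $f$ survives to the next layer. In any case a maximizer of $\hat f_\ell$ survives, and it loses at most $2e_{t\ell}$. Therefore

$$f_\ell^*-f_{\ell+1}^*\le4\cdot2^\ell e_{t\ell}^2.$$

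Every action in $\mathcal A_{t,\ell+1}$ also satisfies

$$f_\ell^*-f\le2^{-\ell}+2e_{t\ell}\le2\cdot2^{-\ell}+2^\ell e_{t\ell}^2.$$

Hence every action in layer $\ell$ has gap at most $4\cdot2^{-\ell}+4\sum_{i<\ell}2^ie_{ti}^2$. For $\ell=0$ this is the trivial bound 4.

Average over $\ell\sim p$, sum over rounds, and use (7) with $2^i/p_i\le2^{L+1}$. The regret is at most

$$C(L+1)T\big(2^{-L}+2^LJ^3\varepsilon^2\big)\le C(L+1)J^{3/2}T\varepsilon.\qquad∎$$

## D PROOF OF THEOREM 2

Fix $0<\varepsilon<\varepsilon_T(\Theta)$. Then $\varepsilon<1$, and some $m$ has $mH>T\varepsilon^2$, where $H=H_m(\varepsilon)$. We use the notation of Lemma 3.

**Case 1: $T\varepsilon^2\le1$.** Lemma 2 gives regret at least $T\varepsilon/8$. In the remaining cases $T\varepsilon^2>1$, so $K\le\log_2(2T)$.

**Case 2: $h<2^{17}$.** Here $m>T\varepsilon^2/(2^{18}KJ)$. Lemma 2 gives regret at least $cT\varepsilon/\sqrt{KJ}$.

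**Case 3: $h\ge2^{17}$.** Put

$$\beta=2^{-15}/J,\qquad\rho=2^{-20}\varepsilon/(KJ).$$

Lemma 3(2) gives $k\le3M/(Jh)$ and $T\varepsilon^2\le2K^2JMh$. Consequently,

$$k\le\beta M,\qquad\frac{T\rho^2}{\beta M}\le2^{-24}h,\qquad\frac1{\beta d_i}\le\frac{2^{17}}h.\tag{8}$$

**Prior.** Draw an index $\iota$ with $\Pr(\iota=i)=d_i/M$. Then draw $u$ uniformly from $S_\iota$. Let $\theta_*\in\Theta$ be a fixed preimage of $z_\iota+ru$ under $P_U$.

**Action sets.** Let $\mathcal H_t$ be the actions and rewards before round $t$. The posterior of $(\iota,u)$ is a function of $\mathcal H_t$ that does not depend on the policy. Let $F_t\subset U$ be spanned by:

- the vectors $z_i$ and $\mathbb E[u\mid\iota=i,\mathcal H_t]$, for all $i$;
- the leading $\lfloor\beta M\rfloor$ eigenvectors, within $U$, of $\mathbb E[uu^\top\mid\mathcal H_t]$;
- for each $i$, the leading $\lfloor\beta d_i\rfloor$ eigenvectors, within $U$, of $\mathbb E[uu^\top\mid\iota=i,\mathcal H_t]$.

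By (8), $\dim F_t\le4\beta M$. The environment offers all $a\in U\cap F_t^\perp$ with $\|a\|\le\rho/r\le1$, with zero offsets.

**Rewards.** The mean of the chosen action is $\mu_t=r\langle a_t,u\rangle$, and $|\mu_t|\le\rho\le1$. Conditioning on $a_t$ does not change the posterior. Both kinds of second-moment matrix above have trace at most 1. Hence

$$\mathbb E[\mu_t\mid\iota,\mathcal H_t,a_t]=0,\qquad\mathbb E\mu_t^2\le\frac{\rho^2}{\beta M},\qquad v_t:=\mathbb E[\mu_t^2\mid\iota,\mathcal H_t,a_t]\le\frac{2^{17}}h.\tag{9}$$

The best available mean is $\rho\operatorname{dist}(u,F_t)$. The Bayesian regret is therefore

$$\rho\sum_t\mathbb E\operatorname{dist}(u,F_t).\tag{10}$$

**Information about the parameter.** Apply the chain rule for mutual information, comparing each reward distribution with $\mathcal N(0,1)$. By (8) and (9), for every $t$,

$$\mathrm I(\iota,u;\mathcal H_t)\le\tfrac12\sum_s\mathbb E\mu_s^2\le2^{-25}h.\tag{11}$$

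**Information about the cluster.** Given $(\iota,\mathcal H_s,a_s)$, the reward is a Gaussian location mixture. Let $\mu,\mu'$ be independent draws of its mixing variable, which has mean zero by (9). Its $\chi^2$-divergence from $\mathcal N(0,1)$ is

$$\mathbb Ee^{\mu\mu'}-1\le\mathbb E[\mu\mu']+\mathbb E[(\mu\mu')^2]=v_s^2.$$

Relative entropy is at most $\chi^2$-divergence. The chain rule now gives

$$\mathrm I(\iota;\mathcal H_t)\le\sum_s\mathbb Ev_s^2\le\frac{2^{17}}h\cdot2^{-24}h=2^{-7}.\tag{12}$$

**Conclusion.** If $\iota$ were independent of $\mathcal H_t$, Lemma 3(3) would bound the probability that $F_t$ captures $\iota$ by $512J\cdot4\beta=1/16$. By (12) and Pinsker's inequality, the true probability is at most $1/8$.

Next consider the event that $F_t$ does not capture $\iota$ and yet $\operatorname{dist}(u,F_t)\le\alpha/2$. If $(\iota,u)$ were independent of $\mathcal H_t$, its probability would be at most $e^{-h}$. Data processing bounds its true probability by

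$$\frac{\mathrm I(\iota,u;\mathcal H_t)+\log2}h\le\frac18,$$

where we used (11).

Thus $\operatorname{dist}(u,F_t)>\alpha/2$ with probability at least $3/4$ in every round. By (10), the regret is at least

$$\tfrac38T\rho\alpha\ge\frac{cT\varepsilon}{KJ^{3/2}}.$$

Letting $\varepsilon$ increase to $\varepsilon_T(\Theta)$ completes the proof. ∎

## E PROOFS FOR THE HYBRID MODELS

### E.1 PROOF OF THEOREM 3

For the upper bound, run Algorithm 1 on $\hat\Theta(D_0)$.

For the lower bound, take a hybrid policy achieving level $R$ and define

$$\hat\Theta(D_0)=\{\theta\in B:\mathrm{Reg}(\pi_{D_0},\theta)\le R\}.$$

This set contains $\theta_*$ with probability at least $1-\delta$. Its minimax regret is at most $R$ for every $D_0$. Theorem 2 therefore gives $\varepsilon_T(\hat\Theta(D_0))\le C\mathsf LR/T$. ∎

### E.2 PROOF OF COROLLARY 1

The upper bound follows from $\Gamma\le dH_1$.

For the lower bound, it suffices to show that $dH_1(\varepsilon)>T\varepsilon^2$ implies $\varepsilon_T\ge c\varepsilon/\sqrt{\log(2T)}$. If $T\varepsilon^2\le1$, this follows from $\Gamma(\varepsilon/2)\ge\log2$.

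Otherwise apply (5) with $m=1$. Some ball of radius $r\ge\varepsilon$ and center $z$ contains a set $S\subset\mathcal B$ of points more than $r/2$ apart, with $\log|S|\ge H_1(\varepsilon)/K$.

Let $\dim E\le d/256$. For $y\in S$, isotropy and Markov's inequality give

$$\Pr\big(\|P_Eg(y-z)\|>r/8\big)\le1/4.$$

Hence, for some $g$, at least $\lceil3|S|/4\rceil\ge\sqrt{|S|}$ points of $gS\subset\mathcal B$ remain more than $r/4$ apart modulo $E$. It follows that

$$\Gamma(\varepsilon/8)\ge\frac{dH_1(\varepsilon)}{512K}>\frac{T\varepsilon^2}{512K}.$$

Thus $\varepsilon_T\ge\varepsilon/\sqrt{512K}$. ∎

### E.3 PROOF OF COROLLARY 2

The matrix $C(Q)$ is the minimum over $A$, in the semidefinite order, of

$$C(Q,A)=(AX-\Pi)Q(AX-\Pi)^\top+AA^\top.$$

Also, for positive semidefinite $C'$,

$$\tau_k(C')=\min\{\operatorname{tr}(PC'):0\preceq P\preceq I,\ \operatorname{tr}(I-P)\le k\}.$$

**Upper bound.** The feasible set of $Q$ is compact and convex. Apply the minimax theorem first to $(Q,P)$ and then to $(Q,A)$. This gives $P$ and $A$ with $\operatorname{tr}(PC(Q,A))\le\sigma_k^2$ for every feasible $Q$, up to an arbitrarily small error.

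Let $E$ be spanned by the eigenvectors of $P$ with eigenvalue below $1/2$. Then $\dim E\le2k$ and $P_{E^\perp}\preceq2P$. Taking $Q=\omega\omega^\top$ gives

$$\mathbb E\|P_{E^\perp}(AY-\theta_*)\|^2\le2\sigma_k^2.$$

By Gaussian concentration, $(AY+E+\varrho B)\cap B$ is a confidence set for $\varrho=C\sigma_k\sqrt{\log(1/\delta)}$.

For $\varepsilon\ge2\varrho$, this set has $H_m(\varepsilon)=0$ when $m>2k$, and $H_m(\varepsilon)\le2k\log(1+4/\varepsilon)$ otherwise. Its critical radius is thus at most $2\varrho+Ck\sqrt{\log(2T)/T}$. Now apply Theorem 3.

**Lower bound.** Let $k$ be the least integer with $k/\sqrt T\ge\sigma_k$. If $k=0$, there is nothing to prove. Otherwise the claimed rate is at most $2T\min\{k/\sqrt T,\sigma_{k-1}\}$.

Let $Q$ attain $\sigma_{k-1}$, and draw $\omega\sim\mathcal N(0,Q/b)$ with $b=4\log(12q)$. Each constraint fails with probability at most $\sqrt2e^{-b/4}$, so $\Pr(\omega\in\mathcal K)\ge7/8$. Any confidence set therefore contains $\theta_*$ with probability greater than $1/2$.

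The posterior of $\theta_*$ is Gaussian with covariance $C(Q/b)\succeq C(Q)/b$. Put

$$\tau=\sigma_{k-1}^2/b,\qquad\varepsilon=\tfrac1{14}\min\{k/\sqrt T,\sqrt\tau\},\qquad m=\lceil k/2\rceil.$$

A set of critical radius below $\varepsilon$ is covered by at most $e^{T\varepsilon^2/m}$ translates of $E+\varepsilon B$, for some $E$ with $\dim E<m$.

Let $\gamma_i$ be the eigenvalues of the posterior covariance compressed to $E^\perp$. After the largest $k-m$ are removed, their sum is still at least $\tau$. Hence $\sum_i\min\{1,k\gamma_i/\tau\}\ge k/2$.

Take $s=128k/\tau$. By Markov's inequality and the Gaussian Laplace transform, each translate has posterior mass at most

$$e^{s\varepsilon^2}\prod_i(1+2s\gamma_i)^{-1/2}\le e^{s\varepsilon^2}257^{-k/4}.$$

The whole set has posterior mass at most $(e^{130/196}/4)^k<1/2$, whatever $Y$ is. Thus $\varepsilon_T(\mathcal M,\delta)\ge\varepsilon$, and Theorem 3 gives the lower bound.

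**One source.** Write $t_k=\sum_{i>k}\lambda_i^{-1}$. Least squares on the best-covered $d-k$ eigendirections gives $\sigma_k^2\le V^2+t_k$. Also $\sigma_0\le1$ and $\sigma_d=0$.

Conversely, let $k<d/2$. Taking $\theta^{\rm off}=0$ and an isotropic prior on $\theta_*$ gives $\sigma_k^2\ge\min\{1,V^2\}/2$.

Next take $\theta^{\rm off}=\theta_*$, with independent eigencoordinates of variance $\gamma/\lambda_{\max\{i,2k+1\}}$. Here $\gamma\le1$ is as large as possible subject to the variances summing to at most 1. If $\lambda_{2k+1}=0$, instead spread unit total variance equally over the first $2k+1$ coordinates.

Conditioning on $Y$ at most halves each variance. Removing the $k$ largest prior variances at most halves their sum. Hence $\sigma_k^2\ge\min\{1,t_{2k}\}/4$.

Finally, $k\sqrt T\ge d\sqrt T/2$ when $k\ge d/2$. Together these bounds give (2). ∎
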